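\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{hp}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cvd}{\stackrel{d}{\longrightarrow}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\let\wh\widehat
\let\wt\widetilde

\begin{document}
\title{Rate-Optimal Encompassing Tests\\ for Nonparametric Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
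\maketitle

\begin{abstract}
We determine how small a failure of encompassing between two nonparametric
regressions can be detected. We construct a wild bootstrap test that has
asymptotically exact level, uniformly over the null, for a regression
function of any given H\"older smoothness and for any dependence between
the two sets of regressors. The test attains the minimax separation rate,
which we find both under arbitrary dependence and under a smooth joint
density. In the second case the rate has four regimes and is not a function
of the total smoothness of the nuisance functions. It is attained by
correcting the bias only along the leading singular vectors of estimated
matrices. The upper and lower bounds match, except for a logarithm at one
value of the smoothness.
\end{abstract}

\noindent Keywords: Encompassing, Minimax Testing, Wild Bootstrap, Spectral
Bias Correction.

\section{Introduction}

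A model encompasses a rival when it accounts for what the rival finds, see
\citet{MR86} and \citet{GM95}. For nonparametric regressions, \citet{BFR08}
test a condition that is sufficient for this property, and \citet{LL24}
test the property itself. The latter authors show that the regression of
$Y$ on $W\in\Real^p$ encompasses the regression of $Y$ on $X\in\Real^d$
when $\E[Y-\E(Y|W)\,|\,X]=0$. Their main results are expansions for two
Integrated Conditional Moment (ICM) statistics, from which they deduce that
wild bootstrap tests have the right level and are consistent. These results
concern a fixed distribution. They require more than $p/2$ derivatives for
the regression function and for the regressions of the instruments on $W$.

Our aim is to find the best power that a valid encompassing test can have.
Our first contribution is a wild bootstrap test whose level is
asymptotically exact uniformly over the null hypothesis. The regression
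function may have any H\"older smoothness $\alpha>0$, the dependence between
$W$ and $X$ is unrestricted, and no observation is trimmed. Our second
contribution is to strengthen consistency to uniform power against smooth
departures of size $n^{-1/\nu}$, for an explicit $\nu$. Our third
contribution is a lower bound showing that no test does better.

Our fourth contribution is a new form of bias correction, which is needed
when the joint density of $(W,X)$ has smoothness $\beta>0$ in $w$. The
encompassing hypothesis involves many moments. Reducing the bias of all of
them adds too much variance. However, the bias lies close to a subspace of
small dimension, which can be estimated from the regressors alone. We
correct the bias in that subspace only. The gain can be a power of $n$, and
two problems with the same value of $\alpha+\beta$ can have different
optimal rates.

Three lines of work are related to ours. The first builds tests from
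orthogonal moments in the tradition of \citet{B82}. Recent examples are
\citet{SY26} for significance testing and \citet{E26}, whose framework
allows a nuisance regression on other variables than the conditioning ones.
The latter paper assumes that products of nuisance errors are
$o_P(n^{-1/2})$ and studies local power in fixed directions. The second line
is minimax testing. When $\E(Y|W)$ is known or parametric, the benchmark is
the rate $n^{-2\gamma/(4\gamma+d)}$ for departures of smoothness $\gamma$,
see \citet{I93} and \citet{GL02}. \citet{LKSS24} obtain an optimal test of
significance with nonparametric nuisance functions. A significance test is
not valid here, because encompassing allows $\E(Y|W,X)\neq\E(Y|W)$. The
third line concerns the expected conditional covariance, of which each of
our moments is an instance. With a smooth design density, its minimax rate
depends on $\alpha+\beta$ only \citep{RLTV08,RTLV09}. \citet{NR18} and
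\citet{MBKW24} estimate it by undersmoothing on separate subsamples. We
borrow from all three lines, as indicated below. To our knowledge, none of
them gives the optimal rate for encompassing or contains the spectral
correction.

Section \ref{sec:frame} states the problem and Section \ref{sec:stat}
constructs the statistic. Section \ref{sec:theory} gives its expansion.
Section \ref{sec:boot} establishes the level and power of the bootstrap
test, and Section \ref{sec:opt} its optimality. Section \ref{sec:concl}
lists what remains open. All proofs are in Section \ref{sec:proofs}.

\section{Departures from Encompassing}
\label{sec:frame}

Let $m(W)=\E(Y|W)$, $\varepsilon=Y-m(W)$, and
\[
\Delta(X)=\E(\varepsilon|X)=\E(Y|X)-\E(m(W)|X)\,.
\]
The encompassing hypothesis of \citet{LL24} is $H_0:\Delta(X)=0$ a.s. We
measure its failure by $\E\Delta^2(X)$. This is the reduction in mean squared
error obtained by adding to $m(W)$ the best function of $X$.

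Tests that are consistent against each alternative can differ greatly in
their uniform power. The ICM statistics estimate
$\E[\varepsilon\varphi(z'X)]$ for an analytic $\varphi$ and for $z$ in a
compact set. Let $X$ be uniform and fix $e>0$. Repeat a smooth bump of height
$n^{-e}$, with vanishing moments up to order $k$, on a grid of mesh of order
$n^{-e/\gamma}$. The resulting $\Delta$ has a bounded H\"older norm of order
$\gamma$. By a Taylor expansion, all the ICM moments are $O(n^{-ek/\gamma})$,
which is $o(n^{-1/2})$ for large $k$. Thus smooth departures of any
polynomial size can leave no drift in the ICM process. We therefore use a
set of moments that grows with the sample size.

\section{Test Statistic}
\label{sec:stat}

We take $W\in[0,1]^p$ and $X\in[0,1]^d$. The density $f$ of $W$ is unknown
and lies between $1/L$ and $L$, for a given $L\geq2$. To simplify notation
the sample size is $8n$, and the sample is split into blocks
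$I_1,\dots,I_8$ of size $n$. Up to seven observations can be discarded to
achieve this.

\subsection{Binned Moments}

Divide $[0,1]^d$ into $J$ equal cubes $C_1,\dots,C_J$, where $J$ is a power
of $2^d$, and let
\[
\chi(x)=\sqrt J\,\big(\1(x\in C_1),\dots,\1(x\in C_J)\big)'\,,
\qquad \theta=\E[\varepsilon\chi(X)]\,.
\]
Under $H_0$ we have $\theta=0$. We estimate the squared Euclidean norm
$|\theta|^2$ by the inner product of two estimators of $\theta$ computed on
separate blocks, as in the cross statistics of \citet{KR24}.

\subsection{Regression Estimation}

A \emph{resolution} $K$ is a power of $2^p$, and sums over $K$ run over
resolutions. Divide $[0,1]^p$ into $K$ equal cubes, called cells. Let $\Pi_K$
be the orthogonal projection in $L^2(dw)$ on the functions that are
polynomials of degree at most $\lceil p/2\rceil$ on each cell. Then
$D_K=\Pi_K-\Pi_{K/2^p}$ is also an orthogonal projection. We use the same
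symbol for a projection and its kernel. The statistic involves three
resolutions $K_0<K_1<K_2$.

We first estimate $1/f$ with a small bias. Let $T=\lceil2L^2\log n\rceil$ and
take disjoint subsets of $I_1$ of sizes $n_k=\lfloor n/(2k^2)\rfloor$,
$k=1,\dots,T$. Let $\wh f_k(w)$ be the average of $\Pi_{K_0}(w,W_i)$ over the
$k$th subset, truncated to $[1/(2L),2L]$. Define
\[
\omega(w)=\frac1{2L}\sum_{l=0}^{T}\prod_{k=1}^{l}
\Big(1-\frac{\wh f_k(w)}{2L}\Big)\,.
\]
A series with independent factors is a known way to estimate a reciprocal,
see for instance \citet{Bo07}. For a kernel $H$, let
\[
\wh m_H(w)=\frac1n\sum_{i\in I_2}Y_i\,\omega(W_i)H(w,W_i)\,.
\]
We write $\wh m$ for $\wh m_H$ with $H=\Pi_{K_1}$, and
$\wh\varepsilon_j=Y_j-\wh m(W_j)$. Following \citet{RLTV08}, we use more cells
than observations. The estimator $\wh m$ is then inconsistent, but its
averages are accurate.

\subsection{Spectral Bias Correction}

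Let $g(w)=f(w)\E[\chi(X)|W=w]$. Up to a negligible term, the average of
$\wh\varepsilon_j\chi(X_j)$ over $I_3$ has bias
\begin{equation}
\label{eq:BK}
\sum_{K>K_1}B_K\,,\qquad B_K=\int (D_Km)\,g\,dw=\int (D_Km)(D_Kg)\,dw\,.
\end{equation}
Estimating $B_K$ adds a variance of order $K/n^2$ in each of the $J$
directions. Now, whatever $m$ is, $B_K$ lies in an ellipsoid whose shape is
given by
\[
G_K=\int (D_Kg)(D_Kg)'\,dw\,.
\]
When the joint density of the regressors is smooth, the trace of $G_K$ is
small, so this ellipsoid has few long axes. An unbiased estimator of $G_K$ is
\[
\wh G_K=\frac1{n^2}\sum_{i\in I_7}\sum_{j\in I_8}
D_K(W_i,W_j)\chi(X_i)\chi(X_j)'\,.
\]
For $K_1<K\leq K_2$, let $Q_K$ be the orthogonal projection on the
$\min\{J,K_2/K\}$ leading left singular vectors of $\wh G_K$. Our corrected
estimator is
\[
\wh\theta=\frac1n\sum_{j\in I_3}\Big[\wh\varepsilon_j\chi(X_j)
-\sum_{K_1<K\leq K_2}\wh m_{D_K}(W_j)\,Q_K\chi(X_j)\Big]\,.
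\]
The finer the resolution, the fewer directions are corrected. Let $\wt\theta$
be computed in the same way from $(I_4,I_5,I_6)$ instead of $(I_1,I_2,I_3)$,
with the same matrices $Q_K$. The test statistic is
\[
S_n=\wh\theta{}'\,\wt\theta\,.
\]

\section{Asymptotic Analysis}
\label{sec:theory}

\begin{defn}
For $t>0$ and $k=\lceil t\rceil-1$, $\cG_t$ is the class of functions on the
unit cube whose partial derivatives of orders $0$ to $k$ are bounded by $L$,
and whose derivatives of order $k$ are H\"older with exponent $t-k$ and
constant $L$.
\end{defn}

\begin{hp}
\label{a1}
(i) The observations are independent copies of $(Y,W,X)$.
(ii) $W$ and $X$ have densities $f$ and $f_X$ on $[0,1]^p$ and $[0,1]^d$ with
values in $[1/L,L]$, and $f\in\cG_{p/2}$.
(iii) $\E(Y^4|W,X)\leq L$ and $\E(Y^2|W)\geq1/L$.
(iv) $m\in\cG_\alpha$.
\end{hp}

\begin{hp}
\label{a2}
$(W,X)$ has a density $f_{WX}$ such that $f_{WX}(\cdot,x)\in\cG_\beta$ for
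every $x$.
\end{hp}

For $\alpha,\beta>0$, let $\cP_{\alpha,\beta}$ be the set of laws that satisfy
both assumptions. Let $\cP_{\alpha,0}$ be the set of laws that satisfy
Assumption \ref{a1}. This larger set allows $W$ and $X$ to share components,
or one to be a function of the other. For $\beta\geq0$ and $\gamma>0$, the
null and alternative sets are
\[
\cH_0=\{P\in\cP_{\alpha,\beta}:\Delta=0\}\,,\qquad
\cH_1(\delta)=\{P\in\cP_{\alpha,\beta}:\Delta\in\cG_\gamma,\
\E\Delta^2(X)\geq\delta^2\}\,.
\]
Define
\[
\nu_1=2+\frac d{2\gamma}\,,\quad
\nu_2=1+\frac p{2(\alpha+\beta)}\,,\quad
\nu_3=\nu_2+\frac d{4\gamma}\,,\quad
\nu_4=\frac{p+4\beta}{2(\alpha+\beta)}+\frac d{2\gamma}\,.
\]
The optimal separation rate will be
\begin{equation}
\label{eq:rate}
\rho_n=n^{-1/\nu}\,,\qquad
\nu=\begin{cases}
\max\{\nu_1,\nu_3\}&\text{if }\beta=0\,,\\
\max\{\nu_1,\nu_2,\min(\nu_3,\nu_4)\}&\text{if }\beta>0\,.
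\end{cases}
\end{equation}

\begin{hp}
\label{a3}
For a sequence $\ell_n\to\infty$ with $\ell_n=O(\log^2n)$,
\[
J\asymp\rho_n^{-d/\gamma}\,,\qquad K_0\asymp n/\log^4n\,,\qquad
K_2\asymp n^2\rho_n^2\,,\qquad K_1\asymp\ell_n^2K_2/\sqrt J\,.
\]
If $\beta>0$ and $\alpha=p/4$, then in addition $\ell_n/\log n\to\infty$.
\end{hp}

Compared with the conditions of \citet{LL24}, Assumption \ref{a1} allows an
unbounded response and any $\alpha>0$, asks for less smoothness of $f$, and
asks for none of the conditional law of $X$ given $W$. On the other hand, it
bounds both marginal densities above and away from zero. Those authors leave
the law of $X$ free on a bounded set, and handle small values of $f$ by
trimming.\footnote{Some change in the conditions on $f$ is needed. In the
July 2023 version of their paper, Assumptions 1 and 2 make $f$ Lipschitz on
$\Real^p$ with bounded support. Integrating along lines gives
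$\Pr(t/2\leq f(W)\leq t)\geq ct^2$ for small $t$. Their Assumption 3(ii)
forces the trimming level $\tau_n$ to satisfy $n^{1/12}\tau_n\to\infty$. Read
literally, this conflicts with $\Pr(f(W)\leq3\tau_n/2)=o(n^{-1/2})$ in their
Assumption 4(i).} Assumption \ref{a2} is optional and involves no smoothness
in $x$. In Assumption \ref{a3}, $\alpha$ and $\beta$ enter the resolutions
only through $\nu$. When $\alpha\geq p/2$, which covers the range of
\citet{LL24}, we have $\nu=\nu_1$ and they do not enter at all.

Let $\cT$ be the $\sigma$-field generated by $I_1$ and $I_2$. With
$j\in I_3$, define
\[
\mu=\E[\wh\varepsilon_j\chi(X_j)|\cT]\,,\quad
\Sigma=\E[\wh\varepsilon_j^{\,2}\chi(X_j)\chi(X_j)'|\cT]\,,\quad
\zeta=\frac1n\sum_{j\in I_3}\big(\wh\varepsilon_j\chi(X_j)-\mu\big)\,.
\]
Let $\wt\zeta$ be the copy of $\zeta$ obtained from $(I_4,I_5,I_6)$, and put
\[
V_n=\wt\zeta{}'\Sigma\wt\zeta/n\,,\qquad
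v_n=J^{1/4}K_1^{1/2}/n\asymp\ell_n\rho_n\,.
\]

\begin{prop}
\label{prop:exp}
Let $\alpha,\gamma>0$ and $\beta\geq0$. Under Assumption \ref{a3}, uniformly
over $\cP_{\alpha,\beta}$,

(a) $S_n=|\theta|^2+\zeta'\wt\zeta+o_P(v_n^2+|\theta|^2)$.

(b) $V_n=O_P(v_n^4)$, $\Pr(V_n\geq cv_n^4)\to1$ for some $c>0$, and
$\zeta'\wt\zeta/\sqrt{V_n}\cvd N(0,1)$.
\end{prop}

The correction thus removes the bias and leaves the first-order distribution
unchanged. The limit is never degenerate. In contrast, the limit process of
the ICM statistics vanishes when $X$ is a function of $W$.

\section{Bootstrap Test}
\label{sec:boot}

Let $\xi_j$, $j\in I_3$, be i.i.d. weights with a fixed law, independent of
the sample, with $\E\xi=0$, $\E\xi^2=1$, and $\E|\xi|^3<\infty$. Define
\[
\zeta^*=\frac1n\sum_{j\in I_3}\xi_j\wh\varepsilon_j\chi(X_j)\,,\qquad
S_n^*=\zeta^{*\prime}\,\wt\theta\,.
\]
Nothing is re-estimated in the bootstrap. For a level $\tau\in(0,1)$, let
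$q_{1-\tau}$ be the $1-\tau$ quantile of $S_n^*$ given the sample. We reject
$H_0$ if $S_n>q_{1-\tau}$.

\begin{prop}
\label{prop:boot}
Let $\alpha,\gamma>0$ and $\beta\geq0$. Under Assumption \ref{a3},

(a) $\sup_{P\in\cH_0}|\Pr(S_n>q_{1-\tau})-\tau|\to0$.

(b) $\Pr(S_n>q_{1-\tau})\to1$ for each $P\in\cP_{\alpha,\beta}\setminus\cH_0$,
whether or not $\Delta$ is smooth.

(c) If $\delta_n/(\ell_n\rho_n)\to\infty$, then
$\inf_{P\in\cH_1(\delta_n)}\Pr(S_n>q_{1-\tau})\to1$.
\end{prop}

Since $\ell_n$ may diverge as slowly as we wish, any $\delta_n$ with
$\delta_n/\rho_n\to\infty$ is detected by a suitable choice of $\ell_n$. The
one exception is the case $\beta>0$, $\alpha=p/4$, where we need
$\delta_n/(\rho_n\log n)\to\infty$.

\section{Optimality}
\label{sec:opt}

\begin{prop}
\label{prop:low}
Let $\alpha,\gamma>0$ and $\beta\geq0$. If $\delta_n>0$ and
$\delta_n/\rho_n\to0$, then every sequence of possibly randomized tests
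$\phi_n$ satisfies
\[
\inf_{P\in\cH_1(\delta_n)}\E_P\phi_n\leq\sup_{P\in\cH_0}\E_P\phi_n+o(1)\,.
\]
This remains true if $Y$ is binary and the marginal laws of $W$ and $X$ are
known to be uniform.
\end{prop}

Propositions \ref{prop:boot} and \ref{prop:low} show that (\ref{eq:rate}) is
the minimax separation rate, up to a logarithm in the exceptional case. The
exponent $\nu_1$ is that of \citet{I93} and corresponds to a known $m$. The
exponent $\nu_2$ is that of \citet{RTLV09} for a single moment. The exponent
$\nu_3$ is the cost of removing the bias from all $J$ moments. The exponent
$\nu_4$ is the cost of learning the direction of the bias.

For $\beta>0$, the unknown regression has no effect on the exponent, that is
$\nu=\nu_1$, if and only if
\[
\alpha+\beta\geq\frac{2\gamma p}{4\gamma+d}
\qquad\text{or}\qquad
\Big(\alpha\geq\frac p4\ \text{ and }\
\alpha+\beta\geq\frac{\gamma p}{2\gamma+d}\Big)\,.
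\]
The second possibility is due to the spectral correction. For $\beta=0$ only
the first remains. Both thresholds for $\alpha+\beta$ are below the value
$p/2$ needed to estimate a single moment at rate $n^{-1/2}$. Table
\ref{tab:rates} shows that all four regimes occur, and that the rate can
change while $\alpha+\beta$ stays fixed.

\begin{table}[ht]
\centering
\begin{tabular}{cc|cccc|c}
$\alpha$&$\beta$&$\nu_1$&$\nu_2$&$\nu_3$&$\nu_4$&$\rho_n$\\\hline
3/2&3/2&5/2&7/3&\textbf{31/12}&17/6&$n^{-12/31}$\\
5/2&1/2&\textbf{5/2}&7/3&31/12&13/6&$n^{-2/5}$\\\hline
1&1&5/2&3&\textbf{13/4}&7/2&$n^{-4/13}$\\
4/3&2/3&5/2&3&13/4&\textbf{19/6}&$n^{-6/19}$\\
7/4&1/4&5/2&\textbf{3}&13/4&11/4&$n^{-1/3}$
\end{tabular}
\caption{Minimax rates for $p=8$ and $d=\gamma=1$. The value of $\nu$ is in
bold.}
\label{tab:rates}
\end{table}

\section{Concluding Remarks}
\label{sec:concl}

We have found the optimal separation rate for the encompassing hypothesis and
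a bootstrap test that attains it. The logarithmic gap at $\alpha=p/4$ is
open, as are adaptation to $(\nu,\gamma)$ and the case of a rough density
$f$. Our construction is designed for its rate. It splits the sample and
undersmooths heavily, and we have not studied it in small samples. Like other
smoothing tests, it is not aimed at alternatives of order $n^{-1/2}$ in a
fixed direction, for which ICM tests remain the natural tool.

\section{Proofs}
\label{sec:proofs}

Except in the proof of Proposition \ref{prop:low}, we argue along an arbitrary
sequence of laws in $\cP_{\alpha,\beta}$, which gives uniformity. We take $n$
large. The positive constants $c$ and $C$ depend neither on $n$ nor on the
law. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm of a function and for
the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Put
\[
\rho=\rho_n\,,\quad v=v_n\,,\quad s=(\alpha+\beta)/p\,,\quad
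\lambda=K_1/n\,,\quad N=n/\lambda\,.
\]
We have $n=\rho^{-\nu}$ and
\begin{equation}
\label{eq:id}
2\nu_2=2+\frac1s\,,\qquad 2\nu_3=\nu_1+\frac1s\,,\qquad
2\nu_4=\frac1s+\frac d\gamma+\frac{4\beta}{\alpha+\beta}\,.
\end{equation}
Since $\nu\geq\nu_1$, Assumption \ref{a3} gives
\begin{equation}
\label{eq:orders}
\sqrt J/n\leq C\rho^2\,,\qquad\lambda\geq c\ell_n^2\to\infty\,,\qquad
\sqrt J/N=v^2\to0\,.
\end{equation}

The kernels $\Pi_K$ and $D_K$ are bounded by $CK$. They vanish unless their
arguments share a cell of resolution $K$ and $K/2^p$, respectively. Moreover,
$\int\Pi_K(w,z)^2dz=\Pi_K(w,w)\geq K$. By Taylor's formula,
$\|q-\Pi_Kq\|_\infty\leq CK^{-t/p}$ for $q\in\cG_t$ and $t\leq p/2$.

For $u\in\Real^J$ and $q\in L^2(dw)$, Assumption \ref{a1}(ii) and Jensen's
inequality give
\begin{equation}
\label{eq:g1}
|u|^2/L\leq\E(u'\chi(X))^2\leq L|u|^2\,,\qquad
\|u'g\|\leq L|u|\,,\qquad\Big|\int qg\Big|\leq L\|q\|\,.
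\end{equation}
Under Assumption \ref{a2}, each coordinate of $\sqrt Jg$ is an average of
functions in $\cG_\beta$. Hence, for $\beta\leq p/2$,
\begin{equation}
\label{eq:g2}
\sup_w|g(w)|\leq L\,,\qquad\tr G_K\leq CK^{-2\beta/p}\,.
\end{equation}
Finally, let $\Gamma_H=n^{-1}\sum_{j\in I_3}\wh m_H(W_j)\chi(X_j)$, and let
$\cQ$ be the $\sigma$-field generated by $I_7$ and $I_8$.

\subsection{Proof of Proposition \ref{prop:exp}}

(a) Write $\wh\theta=\theta+\zeta+r$, where
\begin{equation}
\label{eq:r}
r=B+(\mu-\E\mu)-\sum_{K_1<K\leq K_2}Q_K(\Gamma_{D_K}-\E\Gamma_{D_K})\,,
\qquad B=\E(\wh\theta|\cQ)-\theta\,.
\end{equation}

\emph{Step 1: $\E|B|=o(v)$.} If $\alpha$ or $\beta$ exceeds $p/2$, replace it
by $p/2$. This changes only constants, since $\nu=\nu_1$ before and after.
Set $Q_K=0$ for $K>K_2$. There are $O(\log n)$ resolutions below $K_2$, so
Lemma \ref{lem:var}(i) gives
\[
B=\sum_{K>K_1}(I-Q_K)B_K+O(K_0^{-1/2}\log n)\,.
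\]
The last term is $o(\rho)$ because $\nu>2$. We have
$\|D_Km\|\leq CK^{-\alpha/p}$. By (\ref{eq:BK}) and either (\ref{eq:g1}) if
$\beta=0$ or (\ref{eq:g2}) if $\beta>0$, it follows that $|B_K|\leq CK^{-s}$.

Suppose first that $\nu\geq\nu_3$. Then
$K_1\geq c\rho^{\nu_1-2\nu}\geq c\rho^{-1/s}$ by (\ref{eq:id}). Hence
$\sum_{K>K_1}|B_K|\leq C\rho$, which suffices.

Suppose now that $\nu<\nu_3$. Then $\beta>0$ and $\nu\geq\max(\nu_2,\nu_4)$.
Also $\nu_3>\nu_1$, so $1/s>\nu_1>2$. Let $\bar K=\rho^{-1/s}$. By
(\ref{eq:id}), $K_2\asymp\rho^{2-2\nu}\geq\bar K$. The resolutions above
$\min(\bar K,K_2)$ therefore contribute $O(\rho)$. For the other ones,
(\ref{eq:id}) gives
\begin{equation}
\label{eq:tK}
t_K:=KJ/n^2\leq\bar KJ/n^2\leq C\rho^{4\beta/(\alpha+\beta)}\,.
\end{equation}
This is a negative power of $n$, so Lemma \ref{lem:spec} yields
$\E\|\wh G_K-G_K\|\leq C\sqrt{t_K}$.

If $K_2/K\geq J$, then $I-Q_K=0$. Otherwise, $\|(I-Q_K)\wh G_K\|$ is the
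singular value of $\wh G_K$ of index $K_2/K+1$. The eigenvalue of $G_K$ of
that index is at most $(K/K_2)\tr G_K$. By Weyl's inequality,
\[
\|(I-Q_K)G_K(I-Q_K)\|\leq(K/K_2)\tr G_K+2\|\wh G_K-G_K\|\,.
\]
By (\ref{eq:BK}) and the Cauchy--Schwarz inequality,
$(u'B_K)^2\leq\|D_Km\|^2\,u'G_Ku$ for every $u$. Taking the supremum over unit
vectors in the range of $I-Q_K$, we obtain
\[
\E|(I-Q_K)B_K|\leq CK^{1/2-s}K_2^{-1/2}+CK^{1/4-\alpha/p}J^{1/4}n^{-1/2}\,.
\]
We sum over $K_1<K\leq\min(\bar K,K_2)$. As $s<1/2$, the first terms sum to
$O(K_2^{-s})=O(\rho)$. For the second terms there are three cases. If
$\alpha<p/4$, they increase geometrically, and their sum is at most
$C\bar K^{-\alpha/p}(\bar KJ/n^2)^{1/4}\leq C\rho$ by (\ref{eq:tK}). If
$\alpha>p/4$, their sum is at most $CJ^{1/4}n^{-1/2}\leq C\rho$ by
(\ref{eq:orders}). If $\alpha=p/4$, it is at most $C\rho\log n$. In every
case, $\E|B|=o(v)$ by Assumption \ref{a3}.

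\emph{Step 2: the remainder.} For a random vector $Z$, let
\[
\|Z\|_*=\|\E(ZZ'|\cQ)\|_F^{1/2}=\sup_A\{\E(Z'AZ|\cQ)\}^{1/2}\,,
\]
where $A$ ranges over the positive semidefinite matrices with
$\|A\|_F\leq1$. The second form shows that $\|\cdot\|_*$ satisfies the
triangle inequality. If $Z$ is $\cQ$-measurable, then $\|Z\|_*=|Z|$. If $Z$
and $\wt Z$ are independent given $\cQ$, then
\begin{equation}
\label{eq:cs}
\E[(Z'\wt Z)^2|\cQ]=\tr\{\E(ZZ'|\cQ)\E(\wt Z\wt Z'|\cQ)\}
\leq\|Z\|_*^2\,\|\wt Z\|_*^2\,.
\end{equation}
The matrix $Q_K$ has rank at most $K_2/K$, and $\Gamma_{D_K}$ is independent of
$\cQ$. So (\ref{eq:r}), Lemma \ref{lem:var}(ii), and Step 1 give
\[
\|r\|_*\leq|B|+C\frac{J^{1/4}}{\sqrt n}
+C\sum_{K\leq K_2}\Big(\frac{K_2}K\Big)^{1/4}\frac{\sqrt K}n
\leq|B|+C\rho=o_P(v)\,.
\]
By Lemma \ref{lem:mom}(i), $\|\E\zeta\zeta'\|\leq\|\E\Sigma\|/n\leq C/N$. Hence
$\|\zeta\|_*\leq Cv$ and $\theta'\zeta=O_P(|\theta|vJ^{-1/4})$. The same bounds
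hold in the decomposition $\wt\theta=\theta+\wt\zeta+\wt r$, and
$(\wt\zeta,\wt r)$ is independent of $(\zeta,r)$ given $\cQ$. Expand
$\wh\theta{}'\wt\theta$ and apply (\ref{eq:cs}) to each term that contains $r$
or $\wt r$. All terms other than $|\theta|^2$ and $\zeta'\wt\zeta$ are
$o_P(v^2+v|\theta|)$, which proves (a).

(b) The bounds just used give $\E V_n\leq CJ/N^2=Cv^4$. For $u\neq0$, let
\[
\kappa(u)=J\sum_{k=1}^Ju_k^4\big/|u|^4\,.
\]
We claim that
\begin{equation}
\label{eq:claim}
\Pr(|\zeta|^2\geq cJ/N)\to1\qquad\text{and}\qquad\kappa(\zeta)=o_P(N)\,.
\end{equation}
The same then holds for $\wt\zeta$. Lemma \ref{lem:clt} with $u=\wt\zeta$ gives
the normal limit, and also $V_n\geq c\lambda J/(nN)=cv^4$ with probability
tending to one.

To prove (\ref{eq:claim}), let $U_j=\wh\varepsilon_j\chi(X_j)-\mu$. Since
$|\chi|^2=J$,
\[
|\zeta|^2\geq\frac J{2n^2}\sum_j\wh\varepsilon_j^{\,2}-\frac{|\mu|^2}n
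+\frac1{n^2}\sum_{i\neq j}U_i'U_j\,.
\]
Apply Lemma \ref{lem:clt}(i) to $u=J^{-1/2}(1,\dots,1)'$, for which $u'\chi=1$
and $\kappa(u)=1$. It shows that the first term exceeds $cJ/N$ with
probability tending to one. The second term is $O_P(J/n)=o_P(J/N)$ by Lemma
\ref{lem:var}(iii). Given $\cT$, the $U_j$ are independent and centered, with
variance bounded by the diagonal matrix $\Sigma$. By Lemma \ref{lem:mom}(ii),
the second moment of the third term is at most
\[
2n^{-2}\sum_k\E\Sigma_{kk}^2\leq CN^{-2}J(1+J/n)=o(J^2/N^2)\,.
\]
This proves the first part of (\ref{eq:claim}). Next, Lemma
\ref{lem:mom}(i)--(ii), applied to coordinate vectors, gives
\[
\E\zeta_k^4\leq3n^{-2}\E\Sigma_{kk}^2
+16n^{-3}\E[\wh\varepsilon_j^{\,4}\chi_k(X_j)^4]\leq CN^{-2}(1+J/N)\,.
\]
Therefore $\kappa(\zeta)=O_P(1+J/N)$. This is $o_P(N)$ by (\ref{eq:orders}).
\qed

\subsection{Proof of Proposition \ref{prop:boot}}

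Probabilities now refer to the joint law of the sample and the weights. We
have $\E(\zeta^*\zeta^{*\prime}|\cQ)=\E\Sigma/n$, and $\zeta^*$ is independent
of $(\wt\zeta,\wt r)$ given $\cQ$. Step 2 of the previous proof thus gives
\begin{equation}
\label{eq:star}
S_n^*=\zeta^{*\prime}\wt\zeta+o_P(v^2+|\theta|^2)\,,\qquad
\zeta^{*\prime}\wt\zeta=O_P(v^2)\,.
\end{equation}
By Markov's inequality, if the joint probability of an event tends to zero,
then its probability given the sample is $o_P(1)$.

(a) Here $\theta=0$, so $S_n/\sqrt{V_n}\cvd N(0,1)$ by Proposition
\ref{prop:exp}. By (\ref{eq:claim}), (\ref{eq:star}), the lower bound on $V_n$,
and Lemma \ref{lem:clt}(iii), the conditional law of $S_n^*/\sqrt{V_n}$
converges in probability to $N(0,1)$. Hence $q_{1-\tau}/\sqrt{V_n}$ converges
in probability to the normal quantile, and the rejection probability tends to
$\tau$.

(b)--(c) Suppose that $|\theta|/v\to\infty$. Then $S_n/|\theta|^2\to1$ in
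probability by Proposition \ref{prop:exp}, while $q_{1-\tau}/|\theta|^2\to0$ in
probability by (\ref{eq:star}). The power therefore tends to one. Now
$|\theta|$ is the norm of the projection of $\Delta f_X$ on the functions that
are constant on each $C_k$. For a fixed alternative it converges to
$\|\Delta f_X\|>0$, which gives (b). On $\cH_1(\delta_n)$, Lemma \ref{lem:bin}
yields $|\theta|\geq c\delta_n-C\rho$, which gives (c). \qed

\subsection{Proof of Proposition \ref{prop:low}}

A Poisson variable with mean $\bar n=16n$ exceeds $8n$ with probability tending
to one. We may therefore let the sample size have this law. It suffices to
find priors on $\cH_0$ and $\cH_1(\delta_n)$ such that the chi-square
divergence $\mathcal D$ of the second mixture from the first tends to zero.

Let $\epsilon=(\delta_n/\rho)^{1/4}\to0$. Take $J\asymp\rho^{-d/\gamma}$ a power
of $2^d$ and $K\asymp\rho^{-1/s}$ a power of $2^p$, and put
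\[
a=\epsilon K^{-\alpha/p}\,,\qquad b=\epsilon K^{-\beta/p}\,.
\]
Then $ab\asymp\epsilon^2\rho$, so that $ab\geq\delta_n$ and
$\epsilon\rho\geq\delta_n$ for large $n$.

Fix infinitely differentiable functions $\psi$ and $h$, compactly supported in
$(0,1)^p$ and $(0,1)^d$, with integral zero and $L^2$ norm one. For
$\sigma\in\{-1,1\}^K$, let $\psi_\sigma$ equal, on the $k$th cell, $\sigma_k$
times the copy of $\psi$ obtained by rescaling its argument. Define $h_\eta$
for $\eta\in\{-1,1\}^J$ in the same way on the cubes $C_k$. The H\"older norms
of order $t$ of these functions are $O(K^{t/p})$ and $O(J^{t/d})$. Under our
priors all signs are independent and uniform.

In all the laws below, $Y\in\{-1,1\}$ and both $W$ and $X$ are uniform. The
relevant H\"older norms of $m$, of $\Delta$, and, if $\beta>0$, of $f_{WX}-1$
are $O(\epsilon)$. So these laws satisfy the conditions defining our classes.
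In Cases 1 to 3, densities are taken with respect to the law under which $Y$,
$W$, and $X$ are independent and uniform.

\emph{Case 1: $\nu=\nu_1$.} This is the argument of \citet{I93}. The null
density is $1$ and the alternative density is $1+\epsilon\rho\,yh_\eta(x)$, for
which $m=0$ and $\Delta=\epsilon\rho h_\eta$. With $\bar\eta$ an independent
copy of $\eta$,
\[
1+\mathcal D=\E\exp(\bar n\epsilon^2\rho^2\eta'\bar\eta/J)
\leq\exp\{\bar n^2\epsilon^4\rho^4/(2J)\}\leq\exp(C\epsilon^4)\,.
\]

In the remaining cases $\nu_1<\nu\leq\nu_3$. Then $1/s>\nu$ by (\ref{eq:id}), so
$\bar n\leq K$. With $M=\bar n^2/K$, (\ref{eq:id}) also gives
\begin{equation}
\label{eq:low}
Ma^2b^2\asymp\epsilon^4\rho^{2(\nu_2-\nu)}\,,\qquad
\frac{Ma^2b^2}{\sqrt J}\asymp\epsilon^4\rho^{2(\nu_3-\nu)}\,,\qquad
\frac{Mb^4}J\asymp\epsilon^4\rho^{2(\nu_4-\nu)}\,.
\end{equation}

\emph{Case 2: $\nu\leq\nu_4$.} Take the null and alternative densities
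\[
1+a\psi_\sigma(w)y\qquad\text{and}\qquad
1+\psi_\sigma(w)\{ay+bh_\eta(x)\}\,.
\]
Under the first, $X$ is independent of $(Y,W)$, so $\Delta=0$. Under the
second, $m=a\psi_\sigma$, $f_{WX}=1+b\psi_\sigma h_\eta$, $\E(Y|X)=0$, and
$\Delta=-abh_\eta$. Lemma \ref{lem:mix} with $(U,V)=(Y,X)$ and (\ref{eq:low})
give $\mathcal D=O(\epsilon^4)$.

\emph{Case 3: $\nu>\nu_4$ and $\beta>0$.} Then $\nu=\nu_2>\nu_4$. This forces
$\alpha>\beta$ and hence $a\leq b$. In the manner of \citet{RTLV09}, take the
densities
\[
1+b\psi_\sigma(w)h(x)\qquad\text{and}\qquad
1+\psi_\sigma(w)\{bh(x)+a\eta y\}\,,
\]
where $\eta$ is a single sign. Under the first, $Y$ is independent of $(W,X)$.
Under the second, $m=a\eta\psi_\sigma$ and $\Delta=-ab\eta h$. Apply Lemma
\ref{lem:mix} with $(U,V)=(X,Y)$, with one sign in place of $J$, and with $a$
and $b$ exchanged. As $Ma^4\leq Ma^2b^2=O(\epsilon^4)$, we get
$\mathcal D=O(\epsilon^4)$.

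\emph{Case 4: $\nu>\nu_4$ and $\beta=0$.} Then $\nu=\nu_3>\nu_4$, which means
$d<4\gamma$. Thus $d/\gamma<\nu_1<1/s$, and $J$ divides $K$. Partition the $K$
cells into $J$ groups of equal size. Use the following reference law: $W$ is
uniform, $X$ is uniform on $C_k$ given any $W$ in the $k$th group, and $Y$ is an
independent uniform sign. On the $k$th group, take the relative densities
\[
1+b\psi_\sigma(w)h_+(x)\qquad\text{and}\qquad
1+\psi_\sigma(w)\{bh_+(x)+a\eta_ky\}\,,
\]
where $h_+$ is $h_\eta$ with all signs positive. The first law satisfies $H_0$.
Under the second, $m=a\eta_k\psi_\sigma$ on the $k$th group and
$\Delta=-abh_\eta$. Each mixture is a product over the groups. Each factor is as
in Case 3, with $\bar n/J$ and $K/J$ in place of $\bar n$ and $K$. By
(\ref{eq:low}), $M\asymp\sqrt J/\rho^2$, so
$Ma^4\asymp\epsilon^4\rho^{2-d/(2\gamma)}\to0$. Lemma \ref{lem:mix} then gives
\[
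\log(1+\mathcal D)\leq CJ\{(M/J)^2a^4b^4+(M/J)a^4\}=O(\epsilon^4)\,.
\]
The four cases are exhaustive. \qed

\subsection{Auxiliary Lemmas}

Assumptions \ref{a1} and \ref{a3} are in force in Lemmas \ref{lem:omega} to
\ref{lem:bin}.

\begin{lem}
\label{lem:omega}
We have $1/(2L)\leq\omega\leq2L$ and $\|\E\omega-1/f\|_\infty\leq CK_0^{-1/2}$.
For every $q\in L^2(dw)$, $\Var(\int\omega q)\leq C\|q\|^2/n$.
\end{lem}

\begin{proof}
The factors $1-\wh f_k/(2L)$ and the function $1-f/(2L)$ lie in $[0,\varrho]$,
where $\varrho=1-1/(4L^2)$. This gives the first claim.

Before truncation, $\wh f_k(w)$ is an average of terms whose size and variance
are $O(K_0)$ and whose mean is $\Pi_{K_0}f(w)=f(w)+O(K_0^{-1/2})$. Since
$n_k/K_0\geq c\log^2n$, Bernstein's inequality shows that truncation occurs
with probability at most $2\exp(-c\log^2n)$. Hence $\E\wh f_k=f+O(K_0^{-1/2})$
uniformly in $k$ and $w$. The factors are independent and
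$1/f=(2L)^{-1}\sum_{l\geq0}(1-f/(2L))^l$. As $\varrho^T\leq n^{-1/2}$,
\[
|\E\omega-1/f|\leq CK_0^{-1/2}\sum_{l\geq1}l\varrho^{l-1}+C\varrho^T
\leq CK_0^{-1/2}\,.
\]

Replace an observation $W_i$ of the $k$th subset by an independent copy
$W_i^\circ$. This changes $\omega$ only on the cells of resolution $K_0$ that
contain these points, and by at most $C\varrho^kK_0/n_k$. So $\int\omega q$
changes by at most $C\varrho^kn_k^{-1}\{\bar q(W_i)+\bar q(W_i^\circ)\}$, where
$\bar q$ is the cell average of $|q|$. The Efron--Stein inequality bounds the
variance by $C\|q\|^2\sum_k\varrho^{2k}/n_k\leq C\|q\|^2/n$.
\end{proof}

\begin{lem}
\label{lem:var}
Let $H=\Pi_K$ or $H=D_K$ with $K\geq K_1$, and let $u\in\Real^J$. Then

(i) $|\E\Gamma_H-\int(Hm)g|\leq CK_0^{-1/2}$.

(ii) $\Var(u'\Gamma_H)\leq C|u|^2K/n^2$ and $\Var(u'\mu)\leq C|u|^2/n$.

(iii) $\E(u'\mu)^2\leq C|u|^2$, and hence $\E|\mu|^2\leq CJ$.
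\end{lem}

\begin{proof}
We have $\E\Gamma_H=\int H(mf\E\omega)\,g$, so (i) follows from Lemma
\ref{lem:omega} and (\ref{eq:g1}).

Let $q=H(u'g)$, so that $\|q\|\leq L|u|$ and
\[
\E(u'\Gamma_H|\cT)=\frac1n\sum_{i\in I_2}Y_i\omega(W_i)q(W_i)\,.
\]
Given $\omega$, this average has variance at most $C|u|^2/n$ and mean
$\int\omega mfq$. By Lemma \ref{lem:omega}, its total variance is at most
$C|u|^2/n$. As $\mu=\E[Y\chi(X)]-\E(\Gamma_{\Pi_{K_1}}|\cT)$, this gives the
bound on $\Var(u'\mu)$. The size and support of the kernel imply
$\sup_w\E\wh m_H(w)^2\leq C(1+K/n)$. Since $K\geq n$, we get
$\E\Var(u'\Gamma_H|\cT)\leq C|u|^2K/n^2$, which completes (ii). Finally,
$|\E\mu|\leq C$ by (i) and (\ref{eq:g1}), and (iii) follows.
\end{proof}

\begin{lem}
\label{lem:spec}
Under Assumption \ref{a2}, for $K>K_1$ and $t=KJ/n^2$,
\[
\E\|\wh G_K-G_K\|\leq C(\sqrt t+t\log^3n)\,.
\]
\end{lem}

\begin{proof}
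We use the following consequence of \citet[Theorem 3.1]{BvH16}. If a
$J\times J$ matrix $A$ has independent $N(0,a_{ij}^2)$ entries, then
\begin{equation}
\label{eq:bvh}
\E\|A\|\leq C\Big\{\max_i\Big(\sum_ja_{ij}^2\Big)^{1/2}
+\max_j\Big(\sum_ia_{ij}^2\Big)^{1/2}+\max_{i,j}|a_{ij}|\sqrt{\log J}\Big\}\,.
\end{equation}

Let $\E_W$ be the expectation given all the $W_i$. The matrix $\E_W\wh G_K$ is a
two-sample U-statistic with mean $G_K$ and kernel
$D_K(w,z)g(w)g(z)'/\{f(w)f(z)\}$. By (\ref{eq:g2}), the Frobenius norm of this
kernel is at most $C|D_K(w,z)|$. Its second moment is thus $O(K)$, and its two
first-order projections are bounded. The Hoeffding decomposition gives
\[
\E\|\E_W\wh G_K-G_K\|_F^2\leq C(1/n+K/n^2)\leq Ct\,.
\]

It remains to bound $\wh G_K-\E_W\wh G_K$. In each cell of resolution
$K'=K/2^p$, number the observations of $I_7$ in the order of their indices, and
do the same for $I_8$. Write $\wh G_K=\sum_{k,l\geq1}A^{kl}$, where $A^{kl}$
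collects the pairs made of the $k$th observation of $I_7$ and the $l$th
observation of $I_8$ in a common cell. Let $M_{kl}$ be the number of these
pairs. As $Ln/K'\leq1$,
\begin{equation}
\label{eq:Mkl}
\E M_{kl}\leq K'\frac{(Ln/K')^{k+l}}{k!\,l!}\leq\frac{Cn^2}{K\,k!\,l!}
=\frac{CJ}{t\,k!\,l!}\,.
\end{equation}

Given the $W_i$, the $M_{kl}$ terms of $A^{kl}$ are independent, because they use
distinct observations. Each has at most one nonzero entry, of size at most
$Ct$. The row and column of this entry are independent, and each takes any
given value with probability at most $L^2/J$. By symmetrization,
$\E_W\|A^{kl}-\E_WA^{kl}\|$ is at most $\sqrt{2\pi}$ times the expected norm of
the same sum with its terms multiplied by independent standard normal
variables. Given the data, the latter matrix has independent Gaussian entries.
The variance of an entry is at most $Ct^2$ times the number of terms located
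there.

If $Z_1,\dots,Z_q$ are each a sum of independent indicators and have means at
most $z$, then $\E\max_iZ_i\leq\log\sum_i\E e^{Z_i}\leq\log q+2z$. We apply this
to the row counts and column counts, with $z=CM_{kl}/J$, and to the entry
counts, with $z=CM_{kl}/J^2$. Together with (\ref{eq:bvh}) and Jensen's
inequality, it gives
\[
\E_W\|A^{kl}-\E_WA^{kl}\|\leq Ct\big\{\sqrt{M_{kl}/J}+\1(M_{kl}>0)\log J\big\}\,.
\]
By (\ref{eq:Mkl}), $\sum_{k,l}\E\sqrt{M_{kl}/J}\leq Ct^{-1/2}$ and
\[
\sum_{k,l}\Pr(M_{kl}>0)\leq\sum_{k,l}\min\{1,Cn/(k!\,l!)\}\leq C\log^2n\,.
\]
Since $\log J\leq C\log n$, the result follows.
\end{proof}

\begin{lem}
\label{lem:mom}
For nonrandom $u\neq0$ and $j\in I_3$,

(i) $\E u'\Sigma u\leq C\lambda|u|^2$ and
$\E(\wh\varepsilon_ju'\chi(X_j))^4\leq C\lambda^3\kappa(u)|u|^4$.

(ii) $\E(u'\Sigma u)^2\leq C\lambda^2|u|^4\{1+\kappa(u)/n\}$.

(iii) $\Pr(u'\Sigma u\leq c\lambda|u|^2)\leq C\{1/\lambda+\kappa(u)/n\}$.
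\end{lem}

\begin{proof}
Take $|u|=1$ and let $q(w)=f(w)\E[(u'\chi(X))^2|W=w]$. We have
$\E(u'\chi(X))^4\leq L\kappa(u)$. Hence $1/L\leq\int q\leq L$ and
$\int q^2\leq L^2\kappa(u)$. Since $\E(Y^2|W,X)$ is bounded,
\begin{equation}
\label{eq:sand}
\frac12\int\wh m^2q-C\leq u'\Sigma u\leq2\int\wh m^2q+C\,.
\end{equation}
Let $A(w)$ be $\lambda$ times the sum of $|Y_i|$ over the $i\in I_2$ such that
$W_i$ lies in the cell of $w$ at resolution $K_1$. Then $|\wh m|\leq CA$. For
$k\leq4$, the $k$th moments of the $n$ independent terms of $A(w)$ sum to
$O(\lambda^{k-1})$. So $\E A(w)^2\leq C\lambda$ and $\E A(w)^4\leq C\lambda^3$,
which gives (i).

If $w$ and $z$ are in different cells, no observation contributes to both
$A(w)$ and $A(z)$. Expanding the squares shows that
$\E A(w)^2A(z)^2\leq\E A(w)^2\,\E A(z)^2$. Therefore
\[
\E\Big(\int\wh m^2q\Big)^2\leq C\lambda^2\Big(\int q\Big)^2
+C\lambda^3K_1^{-1}\int q^2\,,
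\]
which gives (ii).

For (iii), condition on $\omega$ and expand $\int\wh m^2q$ as a double sum over
$I_2$. The off-diagonal part has expected absolute value $O(1)$. The diagonal
part is $n^{-2}\sum_iT_i$, where
\[
T_i=Y_i^2\omega(W_i)^2\int\Pi_{K_1}(w,W_i)^2q(w)\,dw\,.
\]
The lower bounds on $\E(Y^2|W)$, $\omega$, $f$, and $\Pi_{K_1}(w,w)$ give
$\E(T_i|\omega)\geq cK_1$. Also $T_i\leq CK_1Y_i^2\bar q(W_i)$, where $\bar q$ is
the cell average of $q$. Hence $\E(T_i^2|\omega)\leq CK_1^2\kappa(u)$. By
Chebyshev's inequality, the diagonal part exceeds $c\lambda$ except with
probability $C\kappa(u)/n$. Markov's inequality for the off-diagonal part and
(\ref{eq:sand}) conclude the proof.
\end{proof}

\begin{lem}
\label{lem:clt}
Let $u$ be a function of the blocks $I_4,I_5,I_6$ with $\Pr(u\neq0)\to1$ and
$\kappa(u)=o_P(N)$. Put $Z_j=\wh\varepsilon_ju'\chi(X_j)$ for $j\in I_3$. Then

(i) $\Pr(u'\Sigma u\geq c\lambda|u|^2)\to1$, and
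$\sum_jZ_j^2/(nu'\Sigma u)\to1$ in probability.

(ii) $u'\zeta/(u'\Sigma u/n)^{1/2}\cvd N(0,1)$.

(iii) The law of $u'\zeta^*/(u'\Sigma u/n)^{1/2}$ given the sample converges in
probability to $N(0,1)$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:mom} conditionally on $u$. Since $N\leq n$, it gives the
first claim and
\[
\Lambda:=\frac{\E(Z_j^4|\cT,u)}{n(u'\Sigma u)^2}=O_P(\kappa(u)/N)=o_P(1)\,.
\]
Given $(\cT,u)$, the $Z_j$ are i.i.d. with mean $u'\mu$ and second moment
$u'\Sigma u$. Chebyshev's inequality completes (i). By Lemma \ref{lem:var}(iii),
$(u'\mu)^2=O_P(|u|^2)=o_P(u'\Sigma u)$. Part (ii) then follows from Lyapunov's
theorem, applied given $(\cT,u)$.

Given the sample, the Berry--Esseen bound for
$\sum_j\xi_jZ_j/(\sum_jZ_j^2)^{1/2}$ is a constant times
\[
\frac{\sum_j|Z_j|^3}{(\sum_jZ_j^2)^{3/2}}
\leq\frac{(\sum_jZ_j^4)^{1/2}}{\sum_jZ_j^2}=O_P(\Lambda^{1/2})\,.
\]
With (i), this proves (iii).
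\end{proof}

The next lemma says that step functions retain a fixed share of a smooth
function, whatever its smoothness. Versions of it appear in \citet{I93} and
\citet{GL02}.

\begin{lem}
\label{lem:bin}
If $\Delta\in\cG_\gamma$, then $|\theta|\geq c\|\Delta\|-CJ^{-\gamma/d}$.
\end{lem}

\begin{proof}
For a function $q$, let $\bar q$ equal $\E[q(X)|X\in C_k]$ on $C_k$. Then
$|\theta|\geq\|\bar\Delta\|/L$. Group the $C_k$ into larger cubes with $l$ of
them per side, where $l$ is a fixed power of two. Taylor's formula on each
large cube gives a piecewise polynomial $\pi$ of degree less than $\gamma$ with
$\|\Delta-\pi\|_\infty\leq Cl^\gamma J^{-\gamma/d}$. The same bound holds for
$\|\bar\Delta-\bar\pi\|_\infty$.

All norms on polynomials of bounded degree are equivalent. So the oscillation
of $\pi$ on $C_k$ is at most $C_0/l$ times its root mean square on the large
cube that contains $C_k$, where $C_0$ depends only on $d$ and $\gamma$. Choosing
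$l\geq2C_0$ gives $\|\pi-\bar\pi\|\leq\|\pi\|/2$. Thus
$\|\bar\pi\|\geq\|\pi\|/2$, and the result follows.
\end{proof}

The last lemma combines cellwise mixtures, as in \citet{RTLV09}, with the
second moment method for a hidden direction that is used for spiked matrices,
see \citet{PWBM18}.

\begin{lem}
\label{lem:mix}
Let $W$, $U$, and $V$ be independent under a reference law, and let the range
of $W$ be divided into $K$ cells of equal probability. Let
$\psi_\sigma=\sigma_k\psi_+$ on the $k$th cell. Suppose that $A(U)$ and
$h_\eta(V)$ are centered, that $\psi_+$, $A$, and $h_\eta$ are bounded by
$C_1\geq1$, and that $\E h_\eta(V)h_{\bar\eta}(V)=\eta'\bar\eta/J$ for all
$\eta,\bar\eta\in\{-1,1\}^J$. For $a,b>0$ with $(a+b)C_1^2\leq1/2$, consider the
densities
\[
1+a\psi_\sigma A\qquad\text{and}\qquad1+\psi_\sigma(aA+bh_\eta)\,.
\]
Draw a sample of Poisson size with mean $\bar n\leq K$, and mix over independent
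uniform signs $\sigma$ and $\eta$. Let $M=\bar n^2/K$. There are $c$ and $C$,
depending only on $C_1$, such that if $Mb^4/J\leq c$, then the chi-square
divergence of the second mixture from the first satisfies
\[
\log(1+\mathcal D)\leq C(M^2a^4b^4+Mb^4)/J\,.
\]
\end{lem}

\begin{proof}
Consider a cell that contains $k$ observations. Put $\psi_i=\psi_+(W_i)$ and
$z_i=a\psi_iA(U_i)$, so that $|z_i|\leq1/2$. For $S\subset\{1,\dots,k\}$, let
\[
F_S=\frac12\sum_{\sigma=\pm1}\sigma^{|S|}\prod_{i\notin S}(1+\sigma z_i)\,.
\]
After averaging over the sign of the cell, its two likelihoods are
\[
\mathcal L_0=F_\emptyset\geq2^{-k}\,,\qquad
\mathcal L_\eta=\sum_Sb^{|S|}F_S\prod_{i\in S}\psi_ih_\eta(V_i)\,.
\]
Let $R=\eta'\bar\eta/J$. Integrate over the $V_i$ and then the $U_i$ under the
reference law. Products indexed by different sets $S$ are orthogonal, so
\[
\E\frac{\mathcal L_\eta\mathcal L_{\bar\eta}}{\mathcal L_0}
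=\sum_S(b^2R)^{|S|}\Big(\prod_{i\in S}\psi_i^2\Big)\E\frac{F_S^2}{\mathcal L_0}\,.
\]
The empty set contributes $1$. If $|S|=1$, then $F_S=0$ for $k=1$, and
$|F_S|\leq C^ka$ in general. These sets contribute $R$ times a number in
$[0,C^ka^2b^2]$ that does not depend on $(\eta,\bar\eta)$. Since $|F_S|\leq2^k$,
the sets with $|S|\geq2$ contribute at most $C^kb^4R^2$. Both contributions
vanish unless $k\geq2$.

The count $k$ is Poisson with mean $\bar n/K\leq1$, so
$\E[C^k\1(k\geq2)]=O((\bar n/K)^2)$. The cells are independent under the
reference law. Multiplying over cells and using $1+x\leq e^x$ yields
\[
1+\mathcal D\leq\E\exp(c_1R+c_2R^2)\,,\qquad
0\leq c_1\leq CMa^2b^2\,,\quad c_2=CMb^4\,,
\]
where $\eta$ and $\bar\eta$ are now independent and uniform. We have
$\E e^{xR}\leq e^{x^2/(2J)}$ for all $x$. Integrating this bound over a normal
$x$ gives $\E e^{2c_2R^2}\leq(1-4c_2/J)^{-1/2}$ when $4c_2<J$. By the
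Cauchy--Schwarz inequality,
\[
1+\mathcal D\leq e^{c_1^2/J}(1-4c_2/J)^{-1/4}\,,
\]
which proves the lemma.
\end{proof}

\end{document}
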